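# ON OPTIMAL RATES IN NONPARAMETRIC ADAPTIVE CONTROL OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized self-optimal procedure is constructed for finite Markov chains whose unknown transition probabilities are continuous in a control from $[0,1]$ and which have one recurrent class under uniformly random controls. For large horizons, and for classes of models whose bound on hitting times is large enough, the minimax regret and the price of an unknown modulus of continuity are determined up to absolute constants.

*2020 Mathematics Subject Classification*: 93E35, 90C40, 62M05.
*Key words and phrases*: adaptive control, average cost, regret, modulus of continuity.

**1. Introduction.** Let $(x_i)$ be a controlled Markov chain on $E=\{1,\dots,k\}$, $k\ge2$, with a known running cost $c:E\times[0,1]\to[0,1]$ and unknown transition probabilities $p^v(x,y)$, $v\in[0,1]$. A strategy $V=(v_i)$ chooses $v_i$ from $x_0,\dots,x_i$ and independent random numbers. We wish to minimize

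$$J_x(V)=\limsup_{n\to\infty}\frac1n\,\mathbf E_x^V\sum_{i=0}^{n-1}c(x_i,v_i).\tag{1}$$

Put $\bar p=\int_0^1p^v\,dv$ and $\operatorname{sp}h=\max h-\min h$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. For $H,D\ge1$ let $\mathcal M(\omega,H,D)$ be the class of models with the following properties.

(A1) There is a nonempty set $S\subset E$, closed under every $p^v$, such that under $\bar p$ the mean hitting time of any $y\in S$ from any $x\in E$ is at most $D$.

(A2) The optimality equation

$$g^*+h^*(x)=\min_v\,[c(x,v)+p^vh^*(x)],\qquad x\in S,\tag{2}$$

has a solution with $\operatorname{sp}h^*\le H$.

(A3) Both $|c(x,v)-c(x,v')|$ and $\frac12\|p^v(x,\cdot)-p^{v'}(x,\cdot)\|_1$ are at most $\omega(|v-v'|)$.

The number $g^*$ is the optimal value of (1) for $x\in S$. Under (A1) and (A3) equation (2) is always solvable (see Section 2). Hence every continuous model in which $\bar p$ has a single recurrent class lies in one of these classes. This covers weakly communicating models. It also covers the setting of Drabik and Stettner [8], where each Markov control $u$ has a unique invariant measure $\pi^u$, and $g^*=\min_u\sum_yc(y,u_y)\pi^u(y)$.

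We measure the speed of adaptation by the *regret*

$$R_n(V)=\max_x\mathbf E_x^V\sum_{i=0}^{n-1}c(x_i,v_i)-ng^*.$$

A *budget* is a positive sequence $(B_n)$ such that

$$B_n/\sqrt n\text{ is nondecreasing},\qquad B_n/n\searrow0,\qquad B_n\ge\sqrt n\,\log^{80}n\ \text{ for large }n.\tag{3}$$

Given a budget, define

$$r_n=r_n(\omega)=\inf_{s>0}\Big[\omega(s)+\frac{k}{sB_n}\Big].\tag{4}$$

Then $r_n\searrow0$. Replacing $s$ by $\sqrt2\,s$ shows that $r_n\le\sqrt2\,r_{2n}$.

Controls will be tested by means of a stopped random walk, for which we need the following estimates. Throughout, $C$ denotes absolute constants.

**Proposition 1.** *Let $X_1,X_2,\dots$ be identically distributed and adapted to a filtration $(\mathcal G_j)$, with $X_{j+1}$ independent of $\mathcal G_j$. Suppose that $|X_1|\le w/2$, where $w\le L=\log n$, and that $\mathbf EX_1=\delta$, $\mathbf EX_1^2=m\ge1$. Put $W_j=w+X_1+\dots+X_j$. Let $1\le N\le n$ be a stopping time such that $0<W_j<L^2\sqrt j$ for $1\le j<N$. Then:*

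(i) *if $\delta<0$, then $|\delta|\,\mathbf EN\le3w/2$;*

(ii) *if $0<\lambda\le\min\{\delta/m,1/(3w)\}$, then $\mathbf E\min\{1,\lambda W_N^+\}\ge\lambda w/2$;*

(iii) $\mathbf E\sqrt N\le CwL^3$.

*Proof.* Since $W_N\ge-w/2$, Wald's identity gives (i). Below we use the bounds $1-x+x^2/4\le e^{-x}\le1-x+x^2$ for $|x|\le1$.

In case (ii), $e^{-\lambda W_j}$ is a supermartingale, so

$$\mathbf E\big[1-e^{-\lambda(W_N+w/2)}\big]\ge1-e^{-3\lambda w/2}\ge\lambda w.$$

The expression in brackets is at most $\min\{1,\lambda W_N^+\}+\lambda w/2$, and (ii) follows.

For (iii), fix $1\le j<n$ and put $\lambda=16L^2/\sqrt j$. We show that $\mathbf P(N>j)\le C\lambda w$, and may assume $\lambda w\le1/2$. If $\delta\ge\lambda/8$, then Hoeffding's inequality gives $\mathbf P(W_j<L^2\sqrt j)\le n^{-2}$. Otherwise $\mathbf Ee^{-\lambda X_1}\ge1+\lambda^2/8$. Let $\tau$ be the minimum of $j$, $N$ and the first time the walk is at least $1/\lambda$. Then

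$$e^{-\lambda w}+\frac{\lambda^2}{8e}\mathbf E\tau\le\mathbf Ee^{-\lambda W_\tau}\le e^{\lambda w}-\frac12\mathbf P(W_\tau\ge1/\lambda).$$

As $\lambda^2j\ge1$, we get $\mathbf P(N>j)\le\mathbf E\tau/j+\mathbf P(W_\tau\ge1/\lambda)\le C\lambda w$. It remains to use $\mathbf E\sqrt N\le1+\sum_{1\le j<n}\mathbf P(N>j)/\sqrt j$. ∎

In [8] the window estimates of Agrawal [2] yield nearly optimal strategies under uniform recurrence or positivity of the transition probabilities. No rate is given, and the length of the testing phase depends on the unknown model.

For average cost problems with $A$ controls, the regret is now known to be of order $\sqrt{HkAn}$ up to logarithmic factors ([10], [4], [19]). These results can be applied on a grid of controls, but the right grid depends on $\omega$ and the logarithms remain. The bounds for continuous models in [16] and [11] also use known smoothness and contain logarithms. For finite episodic problems the logarithms were removed in [18].

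For bandits, where there is no state to steer, the minimax rate goes back to [12]. It cannot be attained for all Hölder exponents at once [15], and the attainable trade-offs were found, up to a factor $\log^{3/2}n$, by Hadiji [9] (see also [13]). The papers [9] and [19] are the closest to this one.

Here we construct, for every budget, a strategy that does not use $\omega$, $H$ or $D$ and satisfies

$$R_n\le C\big(B_n+nH\,r_n(\omega)\big)\tag{5}$$

on every class $\mathcal M(\omega,H,D)$, for $n$ beyond a threshold depending on the class and the budget. In particular, both theorems of [8] hold for this randomized strategy with zero error and under a weaker recurrence assumption.

Conversely, for large $D$ and $n$, a strategy with regret at most $B_n$ for one modulus has worst regret at least $10^{-8}nHr_n(\omega)$ for any other modulus $\omega$. It follows, for example, that for $\omega(s)=\Lambda s^\alpha$, $0<\alpha\le1$, and large $D$ and $n$, the minimax regret lies between absolute multiples of

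$$\Lambda^{1/(2\alpha+1)}\,k^{\alpha/(2\alpha+1)}\,(Hn)^{(\alpha+1)/(2\alpha+1)}.\tag{6}$$

The main difficulty is absent for bandits. A control can be tested only after the chain has been brought to the right state, and an improvement may require new controls at several states at once. All states must therefore be tested against one common value function, chosen so that the travel costs no more than the tests.

Several ingredients are borrowed. The optimistic rule and the two-state blocks in the lower bound come from [10], and the comparison of a smooth model with rough ones from [15]. Surcharges appear in [14], the reuse of empirical distributions of controls in [9], and sampling inversely to estimated gaps in [1]. Keeping a random control until a random walk fails is familiar from [3] and [5]. We also use ideas of constraint sampling [6] and of scheduling by backlogs [17].

Sections 2 and 3 describe the two kinds of periods from which the procedure is built. The procedure and the proof of (5) are in Section 4, and the lower bound is in Section 5.

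**2. Control with optimistic estimation.** In Sections 2–4 we fix a class and a budget, and consider a time interval, called an *epoch*, of large length $n$. Put

$$L=\log n,\qquad B=B_n,\qquad b=\frac{B}{kn},\qquad M=\lceil L^2\rceil,\qquad K=\lceil L^{60}\rceil.$$

Let $\ell$ be the largest multiple of $M$ with $4k\ell\le n-\sqrt n$. Then $k\ell\ge n/5$, $b\ell\ge B/(5k^2)$ and $b\to0$. A *period* has length $\ell$ and consists of $M$ equal *blocks*.

The meaning of "large $n$" and the symbols $O$, $o$ may depend on $k,\omega,H,D$ and the budget, but not on the model. An event is *negligible* if its probability is $O(n^{-j})$ for every $j$. We stop the analysis at the first occurrence of such an event. All quantities up to that time are bounded by a power of $n$, so expectations change by $o(1)$. In this section and the next the chain moves in $S$, and $S$ is known.

A *mixed control* $a$ at a state $x$ is a probability measure on $[0,1]$, from which $v$ is drawn afresh at each use. Let $c_a$ and $p_a$ be its mean cost and transition law. For a pair $\varphi=(g,h)\in\mathbb R\times\mathbb R^S$ put

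$$\Delta_a(\varphi)=c_a+p_ah-h(x)-g.$$

This is affine in $\varphi$ and nonnegative at $\varphi^*=(g^*,h^*)$.

A *list* is a finite family of mixed controls with *surcharges* $\rho_a\ge0$. It always contains the uniform control at every state, with surcharge zero. A pair is *feasible* for the list if $\Delta_a(\varphi)+\rho_a\ge0$ for all entries at states of $S$. A feasible pair satisfies $h\le1-g+\bar ph$. Looking at a maximum of $h$, and then using optional stopping and (A1), we obtain

$$g\le1,\qquad\operatorname{sp}h\le D(1-g).\tag{7}$$

Let $\mathcal P_a$ be the set of all laws on $S$ if $a$ has not been used in the current period. Otherwise let $N$ be the largest power of $2$ not exceeding the number of its uses, and let $\mathcal P_a$ consist of the laws within $\ell^1$-distance $L/\sqrt N$ of the empirical law of the first $N$ transitions. Our lists have at most $n$ entries. By Hoeffding's inequality, the event that $p_a\notin\mathcal P_a$ for some $a$ at some time is negligible.

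Given *subsidies* $0\le\theta_a\le\bar\theta$, where $\bar\theta\ge1$, the *optimistic rule* solves

$$g+h(x)=\min_{a\text{ at }x}\ \min_{q\in\mathcal P_a}[c_a+\rho_a-\theta_a+qh],\qquad\min h=0,\tag{8}$$

and uses a minimizing entry at the current state. Choices are made in a fixed measurable way, and the solution is recomputed whenever the data in (8) change.

A solution exists. Indeed, the corresponding discounted value functions $F$ satisfy $F\le1+\bar\theta+\bar pF$, so their spans are bounded as in (7), and we may let the discount factor tend to $1$ along a subsequence. The same argument solves (2).

Every solution $\varphi$ of (8) satisfies

$$\Delta_a(\varphi)+\rho_a\ge\theta_a\ \text{ for all }a,\qquad\Delta_a(\varphi)+\rho_a\le\theta_a+\frac{2L\operatorname{sp}h}{\sqrt j},\tag{9}$$

the second inequality holding for a minimizer about to be used for the $j$th time. Moreover $g\ge-\bar\theta$, so $\operatorname{sp}h\le L\bar\theta$ by (7). If $a_t$ is used at time $t$ and $\varphi_t=(g_t,h_t)$ is the current solution, then

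$$\sum_tc_{a_t}=\sum_tg_t+\sum_t\Delta_{a_t}(\varphi_t)+\sum_t\big(h_t(x_t)-p_{a_t}h_t\big).\tag{10}$$

The last sum is a martingale with increments bounded by $L\bar\theta$, plus a telescoping term of at most $L\bar\theta$ for each solution used.

In an *estimation period* the rule is applied to a list called the *pool*, which will satisfy

$$\#\{a:\rho_a=0\}=O(L^{61}),\qquad\sum_{\rho_a>0}(1+1/\rho_a)=O(B/L^9).\tag{11}$$

At each state, $K$ point masses in the pool, with surcharge zero, are distinguished as *reference controls*. Only they are subsidized. Put $Z=b\ell/(KM)$, so that $Z\ge L$. For a reference control $a$, let $n_a(t)$ be $Z/L$ plus a discounted count of its earlier uses in the period: the count grows by $1$ at each use and is halved at the start of each block. The subsidy $\theta_a(t)$ is $Z/n_a(t)$ rounded down to an integer power of $2$. Thus $\bar\theta=L$.

Let $N_a$ be the number of uses of $a$ in the period, and put

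$$G=\sum_tc_{a_t},\qquad\varphi=(g,h)=\frac1\ell\sum_t\varphi_t.$$

**Proposition 2.** *Outside a negligible event, $\varphi$ is feasible for the pool, $|g|\le1$, $\operatorname{sp}h\le2D$, and*

$$G+\frac12\sum_aN_a\rho_a\le\ell(g+3kb),\tag{12}$$

$$N_a\Delta_a(\varphi)\ge\frac{b\ell}{8K}\quad\text{for every reference control }a,\tag{13}$$

$$\Big|\sum_aN_a\Delta_a(g',h')-(G-\ell g')\Big|\le L\sqrt n\operatorname{sp}h'\quad\text{for all pairs }(g',h').\tag{14}$$

*Proof.* Feasibility follows by averaging (9). One use of a reference control receives at most $2Z\log(1+1/n_a)$, and $\log n_a$ falls by at most $\log2$ at the start of a block. Its total subsidy is therefore at most $2Z(M\log2+\log2n)\le2ZM$. All subsidies received sum to at most $2kb\ell$.

The error terms in (9) belonging to $a$ sum to at most $4L^3\sqrt{N_a}$. By the Cauchy–Schwarz inequality, the entries with $\rho_a=0$ contribute $O(L^{34}\sqrt n)=o(B)$. For the others,

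$$4L^3\sqrt{N_a}\le\tfrac12N_a\rho_a+8L^6/\rho_a,$$

and the last terms sum to $o(B)$ by (11). Each set $\mathcal P_a$ changes $O(L)$ times, and the subsidies change $O(KML)$ times. By (11) and Azuma's inequality, the last sum in (10) is $o(B)$. This proves (12). In particular $g\ge-1$, and (7) gives $\operatorname{sp}h\le2D$ and $\Delta_a(\varphi)\le2+2D\le L/4$.

The time average of $n_a(t)$ is at most $Z/L+2N_a/M$. By (9) and Jensen's inequality,

$$\Delta_a(\varphi)\ge\frac1\ell\sum_t\theta_a(t)\ge\frac{Z}{2(Z/L+2N_a/M)}.$$

Since $\Delta_a(\varphi)\le L/4$, this yields $N_a\Delta_a(\varphi)\ge ZM/8$, which is (13).

Finally, by Azuma's inequality and telescoping, the vector $\sum_t(p_{a_t}-1_{\{x_t\}})$ has $\ell^1$-norm at most $L\sqrt n$. Its coordinates sum to zero, and (14) follows. ∎

**3. Control with testing of random parameters.** Each estimation period is followed by a *testing period*. We keep $\varphi=(g,h)$, $G$ and $N_a$ from Proposition 2, and put

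$$w=2\operatorname{sp}h+6=O(1),\qquad Q=\lfloor b\ell/(104wM)\rfloor.$$

The reference controls at each state $y$ will be independent and uniform on $[0,1]$. Consider the sets of those $v$ for which $(c(y,v),p^v(y,\cdot))$ lies in a given open or closed half-space of $\mathbb R^{k+1}$. By the Vapnik–Chervonenkis inequality [7, Chapters 12–13], the probability that the Lebesgue measure of some such set differs by more than $\varepsilon$ from the fraction of reference controls in it is at most $8(K+1)^{k+2}e^{-K\varepsilon^2/32}$. For $\varepsilon=L^{-28}$ this event is negligible, and we exclude it.

Let $N_y$ be the total number of uses of reference controls at $y$ in the estimation period, and let $\alpha_y$ be their mixture with weights $N_a/N_y$. Define $\alpha'_y$ in the same way from the other entries used at $y$, if there are any. By (13),

$$b\le b\ell/N_y=O(1).$$

The testing period applies the optimistic rule to the list of uniform controls, reference controls and the mixtures $\alpha_y,\alpha'_y$, all with surcharge zero. The set $\mathcal P_{\alpha_y}$ is defined differently from the others. It is the fixed $\ell^1$-ball of laws of radius $L\sqrt n/N_y$ around the empirical law of the $N_y$ transitions already observed. By Azuma's inequality it contains $p_{\alpha_y}$ outside a negligible event, which we also exclude.

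Each state has a *backlog* $j_y$, initially zero. It grows by $1$ at the start of every block, and falls by $1$ whenever a further batch of $Q$ trials at $y$ has ended; trials are defined below. Put $\gamma_y=2^{j_y}$ if $j_y\ge1$, and $\gamma_y=0$ otherwise. The entry $\alpha_y$ is on the list only while $\gamma_y>0$, and its subsidy is

$$\theta_y=\gamma_y\,b\ell/N_y.$$

There are no other subsidies. If at the start of a block some $\theta_y$ would exceed $L^3$, the testing is *interrupted*: all $\gamma_y$ are set to zero for the rest of the period. Thus the current solution $\psi=(g',h')$ of (8) has $\operatorname{sp}h'\le L^4$.

Whenever the rule selects $\alpha_y$, we make one step of the current *trial* at $y$ instead. If no trial is running there, a new one is started by drawing $v$ uniformly from $[0,1]$. All steps of the trial use this $v$. If its $j$th step leads to $x'$, we draw an independent symmetric sign $\xi_j$ and put

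$$X_j=\xi_j-\big(c(y,v)+h(x')-h(y)-g\big),\qquad Y_j=c(y,v)+h'(x')-h'(y)-g'.$$

Let $W_j=w+X_1+\dots+X_j$. The trial ends as soon as

$$W_j\le0,\quad\text{or}\quad W_j\ge L^2\sqrt j,\quad\text{or}\quad Y_1+\dots+Y_j\ge\gamma_yL^{23}\sqrt j.\tag{15}$$

In addition, all running trials are *cut off* at the end of the period and whenever $\psi$ is to be recomputed. They count as ended, and the backlogs are updated before the new solution is found. Hence $\psi$ and $\gamma_y$ are constant during a trial.

Let $N$ be the number of steps of a trial. Given $v$ and the history at its start, Proposition 1 applies with $\delta=-\Delta_v(\varphi)$. Here $\mathcal G_j$ records everything observed until the trial makes its next step or ends, and the sequence is continued by independent copies afterwards.

**Proposition 3.** *Conditionally on any history, up to the start of the testing period, in which none of the excluded events has occurred:*

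(i) *the expected cost of the period is at most $G+kb\ell$;*

(ii) *with probability $1-o(1)$, at least $b\ell/(300w)$ trials are made at every state of $S$;*

(iii) *the expected sum of $W_N^+$ over all trials is $O(B/L^{15})$.*

*Proof.* By (9) we have $\Delta_{\alpha'_y}(\psi)\ge0$ and $\Delta_{\alpha_y}(\psi)\ge\theta_y$. The latter also holds when $\gamma_y=0$, since $\alpha_y$ is a mixture of reference controls. Hence (14) gives, at every time $t$,

$$\Gamma_t:=\frac{G+L^5\sqrt n}{\ell}-g'_t\ge b\sum_y\gamma_y(t).\tag{16}$$

Consider a trial at $y$ and write $\gamma=\gamma_y$. Define $f(v)=\Delta_v(\psi)^+/\Delta_v(\varphi)$ if $\Delta_v(\varphi)>0$, and $f(v)=\infty$ otherwise. Since $\alpha_y$ is a minimizer in (8),

$$N_y\Delta_{\alpha_y}(\psi)\le\gamma b\ell+L^5\sqrt n\le2\gamma b\ell.$$

Reference controls have $\Delta_a(\psi)\ge0$. So (13) shows that the average of $f$ over the reference controls at $y$ is at most $16\gamma$.

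For $z>0$, the set $\{f>z\}$ is covered by $\{\Delta_v(\varphi)\le0\}$ and $\{\Delta_v(\psi)>z\Delta_v(\varphi)\}$. Both sets are defined by half-spaces. The first contains no reference control, and the second contains exactly those with $f>z$. Thus the measure of $\{f>z\}$ exceeds the corresponding fraction of reference controls by at most $2L^{-28}$. Consequently,

$$\int_0^1\min\{f(v),\gamma L^{27}\}\,dv\le17\gamma,\qquad\operatorname{Leb}\{f>\gamma L^{20}\}\le17L^{-20}.\tag{17}$$

The trial contributes $N\Delta_v(\psi)$ to the sum of the $\Delta$'s in (10). Given $v$, the mean of this contribution is at most $\frac32wf(v)$ by Proposition 1(i). By Wald's identity, (15) and Proposition 1(iii), it is also at most

$$\gamma L^{23}\,\mathbf E\sqrt N+2L^4\le\gamma L^{27}.$$

By (17), its mean given the history before $v$ is drawn is at most $26w\gamma$.

We next sum $\gamma$ over the trials at $y$. During a batch the backlog does not decrease. Match each batch, including a last unfinished one, with the latest increase of the backlog to the highest level it has during that batch. Distinct batches are matched with distinct increases. The value of $\gamma_y$ just after an increase is at most $2+2\gamma_y(t)$ for every $t$ in the preceding block, and equals $2$ at the start of the first block. The sum in question is therefore at most

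$$2QM\Big(1+\frac1\ell\sum_t\gamma_y(t)\Big).$$

By the choice of $Q$ and (16), the expected contribution of all trials is at most $\frac12kb\ell+\frac12\mathbf E\sum_t\Gamma_t$.

The remaining steps contribute $O(L^{35}\sqrt n)$ by (9). The solution is recomputed $O(L^{61})$ times, so the last sum in (10) has mean $O(L^{65})$. Altogether,

$$\mathbf E[\text{cost of the period}]+\frac12\mathbf E\sum_t\Gamma_t\le G+kb\ell.\tag{18}$$

This proves (i), and also shows that $\mathbf E\sum_t\Gamma_t\le4\ell$.

Since $b\ell/N_y=O(1)$, an interruption requires some $\theta_y$ to exceed $L^3/2$ throughout the preceding block. By (7) and (9),

$$\theta_y\le\Delta_{\alpha_y}(\psi)\le(1+D)(1-g'_t)\le(1+D)(1+\Gamma_t).$$

Markov's inequality now bounds the probability of an interruption by $O(M/L^3)=o(1)$. Without an interruption we have $\gamma_y\le L^3/b\le n$, so the final backlog is at most $2L\le M/2$. At least $MQ/2\ge b\ell/(300w)$ trials have then been made at $y$, which proves (ii).

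For (iii), note that there are at most $kMQ\le B$ trials, and that always $W_N\le2L^2\sqrt N$. Trials that are cut off contribute $O(L^{63}\sqrt n)=O(B/L^{17})$. Trials with $f(v)>\gamma L^{20}$ contribute $O(B/L^{15})$ in the mean, by (17) and Proposition 1(iii).

Suppose finally that $f(v)\le\gamma L^{20}$, so that $\Delta_v(\varphi)>0$. Outside a negligible event, for all $j\le n$,

$$|W_j-w+j\Delta_v(\varphi)|\le\tfrac14L^2\sqrt j,\qquad|Y_1+\dots+Y_j-j\Delta_v(\psi)|\le L^5\sqrt j.$$

The second condition in (15) then never holds. If $W_j>0$, then $j\Delta_v(\varphi)\le L^2\sqrt j$, whence $Y_1+\dots+Y_j\le(\gamma L^{22}+L^5)\sqrt j$, and the third condition fails too. Unless it is cut off, such a trial ends with $W_N\le0$. ∎

**4. Adaptive control procedure with random windows.** A *window* is the uniform distribution on a dyadic subinterval of $[0,1]$. The *weight* of an entry with surcharge $\rho>0$ is $1+1/\rho$.

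Divide time into epochs of lengths $n=4,8,16,\dots$ Initially the pool contains only the uniform controls, and nothing is ever removed from it. In an epoch of length $n$ proceed as follows.

1. Use the uniform control for $n-4k\ell$ steps, and take for $S$ the set of states visited. At each of them draw $K$ new reference controls and add them to the pool with surcharge zero. The older ones remain as ordinary entries.

2. Perform $2k$ *rounds*, each consisting of an estimation period and a testing period.

3. After each trial, with state $y$, parameter $v$ and final value $W_N$, draw $U$ uniformly from $(0,1]$. If $U\le LW_N$, *nominate* at $y$ all windows of length at least $1/n$ that contain $v$, with surcharge $b+U/(LW_N)$.

4. At the end of each round add its nominated windows to the pool, provided that the total weight nominated so far in the epoch is at most $B/L^9$.

If an instruction cannot be carried out, for instance because the chain leaves the presumed set $S$, use the uniform control until the epoch ends. We call this strategy $V_B$. It depends only on $k$, $c$ and the budget.

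Condition (11) always holds, because $B_{n/2}\le B_n/\sqrt2$. By (A1), hitting times under $\bar p$ have exponential tails. It is therefore negligible that a long epoch starts outside $S$, or that step 1 misidentifies $S$ after a start in $S$.

Define the *error* of the pool by

$$e=\sup\{g:(g,h)\text{ is feasible for the pool}\}-g^*.$$

It lies in $[0,1]$ and does not increase with time.

**Proposition 4.** *Suppose that an epoch of large length $n$ starts in $S$. With conditional probability at least $3/4$ given the past, the error at its end is at most $C(Hr_n+B_n/n)$.*

*Proof.* Put $r=2r_n$. Rounding a minimizer in (4) down to a power of $2$, we find $s\in[1/n,1]$ with

$$\omega(s)\le r,\qquad nbsr\ge1.$$

For $y\in S$ let $I_y$ be a window of length $s$ containing a minimizer in (2), and write $\Delta_y$ for $\Delta_{I_y}$. Let $\Pi$ be the transition matrix of these windows and $\nu$ an invariant law of $\Pi$. By (A3), $0\le\Delta_y(\varphi^*)\le2Hr$. Hence for every pair $\varphi=(g,h)$,

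$$\sum_y\nu_y\Delta_y(\varphi)=\sum_y\nu_y\Delta_y(\varphi^*)+g^*-g\le2Hr+g^*-g.\tag{19}$$

Let $\operatorname{Var}_y$ denote variance under $\Pi(y,\cdot)$. For any function $F$, shifted so that $|F|\le\frac12\operatorname{sp}F$, invariance gives

$$\sum_y\nu_y\operatorname{Var}_yF=\sum_y\nu_y\big(F^2-(\Pi F)^2\big)(y)\le\operatorname{sp}F\sum_y\nu_y|F-\Pi F|(y).\tag{20}$$

Since $|h^*-\Pi h^*|\le2$, the numbers

$$A_y=\nu_y(1+\operatorname{Var}_yh^*)+1/k$$

satisfy $\sum_yA_y\le4H$.

Put $\lambda^*=\min\{Lr,\sqrt r\}$, so that $\lambda^*\to0$ and $\lambda^*/r\to\infty$. Consider a round with pair $\varphi=(g,h)$. For $v\in I_y$, let $m_v$ be the second moment of $X_1$ in a trial of $v$ at $y$, and set

$$\lambda_v=\min\{\Delta_v(\varphi)^-/m_v,\ \lambda^*\}.$$

Let $\bar\lambda_y$ be the mean of $\lambda_v$ over $I_y$.

Call a trial at $y$ a *success* if $v\in I_y$ and $U\le rLW_N$. A success nominates $I_y$ with surcharge at most $b+r$. Since $\lambda_v\le rL$, Proposition 1(ii) shows that a trial at $y$ succeeds with conditional probability at least $sw\bar\lambda_y/2$. Let $T_y$ be the sum of these lower bounds over the trials at $y$ in the epoch, up to and including the first success. Then $\mathbf ET_y\le1$, and so

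$$\mathbf P\Big(\sum_yA_yT_y\ge20H\Big)\le1/5.$$

Given $W_N$, a trial nominates an expected weight of at most

$$2L\cdot LW_N^+\int_0^1\Big(1+\frac1{b+z}\Big)dz=O(L^3W_N^+).$$

By Proposition 3(iii), the limit in step 4 is exceeded with probability $o(1)$. Thus, with probability at least $3/4$, all nominated windows are admitted, the conclusions of Propositions 2 and 3(ii) hold in every round, and $\sum_yA_yT_y<20H$. From now on we work on this event.

Call $y$ *open* in a round if no success occurred at $y$ in the earlier rounds of the epoch. With $C_0=10^5$, we claim that in every round

$$g-g^*\ge(2C_0+3)Hr+b\quad\Longrightarrow\quad\sum_{y\text{ open}}A_y\bar\lambda_y\ge C_0Hr.\tag{21}$$

Assume the inequality on the left and put $d_y=\Delta_y(\varphi)^-$. If $y$ is not open, feasibility gives $d_y\le b+r$. For $v\in I_y$, (A3) gives

$$|\Delta_v(\varphi)-\Delta_y(\varphi)|\le(1+2D)r\le\lambda^*/4.$$

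If $d_y\ge\lambda^*/2$ for some open $y$, then $m_v\le w^2$ implies $A_y\bar\lambda_y\ge\lambda^*/(4kw^2)\ge C_0Hr$, and we are done.

Otherwise all the $d_y$ are $o(1)$. By (19), both $g-g^*$ and $\sum_y\nu_y|\Delta_y(\varphi)|$ are then $o(1)$. For $F=h-h^*$ we have

$$(\Pi F-F)(y)=\Delta_y(\varphi)-\Delta_y(\varphi^*)+g-g^*,$$

so (20) yields $\sum_y\nu_y\operatorname{Var}_yF\le1/k$. Let $y$ be open, and let $v\in I_y$ satisfy $\Delta_v(\varphi)<0$. Then $|\Delta_v(\varphi)|<\lambda^*$, and by (A3),

$$m_v\le1+\operatorname{Var}_yh+o(1)\le2+2\operatorname{Var}_yh^*+2\operatorname{Var}_yF.$$

Hence $\nu_ym_v\le2A_y$ and $\lambda_v=\Delta_v(\varphi)^-/m_v$. Averaging over $I_y$ gives $A_y\bar\lambda_y\ge\nu_yd_y/2$. By (19),

$$\sum_{y\text{ open}}\nu_yd_y\ge g-g^*-2Hr-(b+r)\ge2C_0Hr,$$

which proves (21).

At least $k$ of the $2k$ rounds contain no first success at any state. In these rounds every trial at an open state $y$ is counted in $T_y$. If the left side of (21) held in all rounds, we would get

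$$\sum_yA_yT_y\ge k\cdot\frac{b\ell}{300w}\cdot\frac{sw}{2}\cdot C_0Hr\ge\frac{C_0H}{3000}>20H,$$

a contradiction. So in some round $g-g^*\le(2C_0+3)Hr+b$.

Let $\varphi'=(g',h')$ be feasible for the pool at the end of the epoch, with $g'\ge g^*$. Then $\operatorname{sp}h'\le D$ by (7), and $\Delta_a\big(\frac12(\varphi'+\varphi^*)\big)+\frac12\rho_a\ge0$ for all entries. Sum this over the estimation period of the round just found. By (14) and (12),

$$\tfrac12(g'+g^*)\le g+3kb+o(b).$$

Thus $e\le2(g-g^*)+7kb\le C(Hr_n+B_n/n)$. ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every budget, every modulus $\omega$ and all $H,D\ge1$ there is $n_0$, depending on these and on $k$, such that*

$$\sup_{\mathcal M(\omega,H,D)}R_n(V_B)\le C\big(B_n+nH\,r_n(\omega)\big)\qquad\text{for }n\ge n_0.$$

*In particular, $J_x(V_B)=g^*$ for all $x$ in every continuous model in which $\bar p$ has a single recurrent class.*

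*Proof.* Put $\varepsilon_n=Hr_n+B_n/n$, so that $\varepsilon_n\le\sqrt2\,\varepsilon_{2n}$. Let $e_n$ be the mean error at the start of the epoch of length $n$. By Proposition 4 and the monotonicity of the error, $e_{2n}\le e_n/4+C\varepsilon_n$ for large $n$. Induction gives $e_n\le C\varepsilon_n+O(n^{-2})$.

In each round $\varphi$ is feasible for the pool, so $g-g^*$ is at most the error at the start of the epoch. By (12) and Proposition 3(i), the expected cost of a round is at most $2\ell(g^*+e_n)+7kb\ell+o(1)$. Step 1 takes $O(\sqrt n)$ steps. Hence the expected cost of a long epoch exceeds $ng^*$ by at most $Cn\varepsilon_n$.

By (2), any time interval that starts in $S$ has expected excess cost at least $-H$. The same bound therefore holds for every initial part of an epoch. Finally, $n\varepsilon_n$ grows by a factor between $\sqrt2$ and $2$ when $n$ is doubled. Summation over the epochs proves the estimate, the early epochs being absorbed by the choice of $n_0$.

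Since $\varepsilon_n\to0$, we get $J_x(V_B)\le g^*$. The reverse inequality follows from (2), because the chain enters $S$ almost surely. ∎

**5. Optimality of the procedure.** We now show that the dependence on $n$, $k$, $H$ and $\omega$ in Theorem 1 cannot be improved. The models used below have strictly positive transition probabilities, so they satisfy both sets of assumptions in [8].

**Theorem 2.** *Let $H\ge1$ and let $\omega_0,\omega$ be moduli. There is $D_0$, depending only on $k$, $H$ and $\min\{\omega_0(1),\omega(1)\}$, such that for every $D\ge D_0$, every budget, all large $n$ and every strategy $V$,*

$$\sup_{\mathcal M(\omega_0,H,D)}R_n(V)\le B_n\quad\Longrightarrow\quad\sup_{\mathcal M(\omega,H,D)}R_n(V)\ge10^{-8}\,nH\,r_n(\omega).$$

*Proof.* Let $s$ solve $\omega(s)=k/(sB_n)$, and put $\varepsilon=10^{-6}\omega(s)$. Then $s\to0$, $\varepsilon\to0$ and $r_n\le2\omega(s)$. Concavity gives $\omega(s)^2\ge\omega(1)k/B_n$, so $\varepsilon^{-2}=o(n)$. Put

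$$d=\frac{2}{3H},\qquad\eta=\frac18\min\{1,\omega_0(1),\omega(1)\},\qquad\chi(v)=(1-2v)^+.$$

The states are the pairs $(i,z)$ with $1\le i\le\lfloor k/2\rfloor$ and $z\in\{0,1\}$, and the cost is $z$. If $k$ is odd, one state is split into two identical copies, entered with equal probabilities.

Given the state and the control $v$, the two coordinates move independently. The index $i$ is redrawn uniformly with probability $\eta(\chi(v)+1/(100k))$ and otherwise stays. The coordinate $z$ moves from $0$ to $1$ with probability $d$, and from $1$ to $0$ with probability $d+\varepsilon f_i(v)$.

In the *smooth model*, $f_i=\chi$ for all $i$. Choose $\lfloor1/(2s)\rfloor$ disjoint half-open intervals of length $s$ in $[1/2,1]$. For an index $i_0$ and one of these intervals $I$, the corresponding *rough model* is obtained by adding to $f_{i_0}$ the symmetric tent of height $2$ on $I$. There are at least $k/(9s)$ rough models.

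For $|v-v'|=t$, the total variation distance between the transition laws is at most $(2\eta+2\varepsilon)t$ in the smooth model. In a rough model it is larger by at most $4\varepsilon\min\{1,t/s\}$. By concavity, (A3) holds with $\omega_0$ and $\omega$, respectively. For large $n$ all transition probabilities are at least some number $1/D_0$ depending only on $k,H,\eta$. This gives (A1) with $S=E$.

Let $j=1$ in the smooth model and $j=2$ in a rough one, and put

$$g_j=\frac{d}{2d+j\varepsilon},\qquad h_j(i,z)=\frac{z}{2d+j\varepsilon},\qquad\zeta_j=\frac{\varepsilon}{2d+j\varepsilon}\ge\frac{\varepsilon}{3d}.$$

Then $\operatorname{sp}h_j\le3H/4$, and at the state $(i,z)$,

$$\Delta_v(g_j,h_j)=z\,\zeta_j\,(j-f_i(v))\ge0.\tag{22}$$

In the smooth model $(g_1,h_1)$ solves (2). In a rough model $h^*-h_2$ solves the optimality equation for the running cost (22), which lies in $[0,2\zeta_2]$. As in (7), its span is at most $2\zeta_2D_0=o(1)$. So (A2) holds in all the models.

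In a rough model, use the midpoint of $I$ when $i=i_0$, and $v=0$ otherwise. The index then leaves $i_0$ with probability at most $\eta/(100k)$ and enters it with probability at least $\eta/k$. The stationary probability of $i\ne i_0$ is at most $1/100$, whence

$$g^*\le g_2+\zeta_2/50.\tag{23}$$

Fix an initial state. Let $N$ count the times $t<n$ with $x_t=(i_0,1)$ and $v_t\in I$, and let $\mathbf E_1,\mathbf E_2$ refer to the smooth and the rough model. By (22) and the hypothesis, the sum of $\zeta_1\mathbf E_1N$ over all pairs $(i_0,I)$ is at most $B_n+H\le2B_n$. For some pair, therefore,

$$\mathbf E_1N\le\frac{54B_nsd}{k\varepsilon}=54\cdot10^{-6}\frac{d}{\varepsilon^2}=o(n).$$

The two models differ only at the steps counted by $N$. Each such step has Kullback–Leibler divergence at most $(2\varepsilon)^2/(d/6)$, since $d+2\varepsilon\le5/6$. By the chain rule and Pinsker's inequality, the laws of the histories up to time $n$ are within $1/30$ in total variation. Hence $\mathbf E_2N\le n/20$ for large $n$.

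By (22), in the rough model the expected number of steps with $z=1$ is at least $ng_2-H\ge n/3-H$. Each of these steps not counted by $N$ has $\Delta_v(g_2,h_2)\ge\zeta_2$. Together with (23) and $n\zeta_2\to\infty$, this gives

$$R_n(V)\ge\zeta_2\Big(\frac n3-H-\frac n{20}-\frac n{50}\Big)-H\ge\frac{n\zeta_2}{4}\ge\frac{nH\varepsilon}{8}\ge10^{-8}nHr_n.\qquad∎$$

**Corollary.** *Let $s_n$ solve $nHs\,\omega(s)^2=k$, and put $B_n=nH\omega(s_n)$. For $D\ge D_0(k,H,\omega(1))$ and all large $n$,*

$$10^{-8}B_n\le\inf_V\sup_{\mathcal M(\omega,H,D)}R_n(V)\le\sup_{\mathcal M(\omega,H,D)}R_n(V_B)\le CB_n.$$

*Moreover, let $\omega'\ge\omega$ be a modulus and let $C'\ge1$. For large $n$ the worst regret of $V_B$ on $\mathcal M(\omega',H,D)$ is at most $CnHr_n(\omega')$. For any strategy with regret at most $C'B_n$ on $\mathcal M(\omega,H,D)$, the worst regret on $\mathcal M(\omega',H,D)$ is at least $10^{-8}nHr_n(\omega')/C'$.*

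*Proof.* We have $s_n\searrow0$, $B_n/n=H\omega(s_n)$ and $B_n/\sqrt n=\sqrt{Hk/s_n}$. By concavity $s_n=O(n^{-1/3})$, so $(B_n)$ is a budget. Since $k/(s_nB_n)=\omega(s_n)$, we get $B_n\le nHr_n(\omega)\le2B_n$, and hence $B_n\le nHr_n(\omega')$. Now apply Theorem 1, and Theorem 2 with $\omega_0=\omega$ and the budgets $(B_n)$ and $(C'B_n)$. ∎

**Remark.** For $\omega(s)=\Lambda s^\alpha$ the sequence $B_n$ in the Corollary equals (6). If the budget is tuned to Lipschitz models, the same procedure has regret $O(n^{(3+\alpha)/(3+3\alpha)})$ for every $0<\alpha\le1$. For large $D$, no strategy with regret $O(n^{2/3})$ on the Lipschitz class has a smaller order. The threshold $n_0$ given by the proof is very large, so for moderate horizons the nonasymptotic bounds of [19], applied on a grid, remain the more useful ones.
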